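# Calibrating the Validity Envelope in Panels under Unknown Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei (2026) bounds a treatment effect under unknown spillovers by assuming that, for every convex donor weight, the no-policy gap after treatment is at most $L$ times the mean absolute gap before treatment. I ask how large $L$ must be, and what it costs to make it that large. Suppose the gaps in the $m$ pre-treatment periods and the post-treatment period are i.i.d. centered Gaussian vectors. For each sign of the gap, the smallest valid $L$ is then distributed as in an exact factor model with a random number of factors, whose mean I denote by $\delta$. I construct an envelope $\hat L$ from pre-treatment data by adding two artificial donors and rotating time. It is valid in finite samples at every confidence level, for any number of donors and any unknown covariance. Its coverage is asymptotically exact when $\delta$ and $(m-\delta)/\sqrt m$ diverge. When instead $(\delta-m)/\sqrt m$ diverges, no finite envelope is valid, with probability tending to one. A permutation version requires only exchangeable periods. Finally, consider a homoskedastic Gaussian factor model with $N\to\infty$ donors, overlapping loadings, $m\gg(\log N)^2$, and a gross spillover budget of size $\exp\{o(\sqrt{\log N})\}$. Every fixed $L$ gives an empty set with probability tending to one, whereas $\hat L$ asymptotically gives the interval of an oracle who knows the factors and loadings.

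## 1. Introduction

Researchers judge a panel comparison by how well it fits before treatment. Wei (2026) turns this practice into an identifying assumption that remains useful when the donors are themselves affected by the policy. Each convex combination of donors may miss the treated unit's no-policy change by at most $L$ times its average earlier miss. Together with restrictions on spillovers, these inequalities bound the treatment effect. The researcher chooses $L$. In Wei's study of the Legal Arizona Workers Act (LAWA), which has 46 donors and eight pre-treatment changes, it ranges from 1 to 3.

The inequality must hold for all weights at once. That includes the weight that happens to combine a good fit before treatment with a bad shock afterward. The smallest valid constant, Wei's *latent threshold* $L^\star$, can therefore be large even when the post-treatment period is like any other. Wei treats $L^\star$ as unidentified and uses placebo periods only as a yardstick. I treat the no-policy changes as random and ask how large $L^\star$ is, whether pre-treatment data can bound it, and whether a valid bound leaves the method informative.

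The paper gives three answers. The first is a distribution. With i.i.d. centered Gaussian gaps, the threshold for each sign of the gap has the law of Wei's factor-span bound, evaluated at a random number of factors. The mean $\delta$ of that number measures the effective size of the donor pool. If $\delta\to\infty$ and $\delta/m$ stays below one by a fixed margin, where $m$ counts pre-treatment changes, then $L^\star$ follows an explicit curve of order $\sqrt\delta$. The envelope breaks down at $\delta\approx m$.

The second answer, and the main result, is a calibration. Whatever the missing post-treatment gaps are, they can be reproduced with two artificial donors that move only after treatment. A randomization distribution computed from this augmented panel therefore bounds $L^\star$. The bound is valid in finite samples whenever the gaps are invariant under a known compact group acting on time. In the Gaussian model, I bound its excess coverage uniformly over covariance matrices and pool sizes. The excess vanishes whenever $\delta$ and $(m-\delta)/\sqrt m$ diverge, so the rule is asymptotically exact up to the breakdown window. With permutations in place of rotations, the rule returns Wei's placebo indices multiplied by $m/(m-1)$. Under exchangeability alone, that factor cannot be reduced.

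The third answer is that a large envelope need not produce a wide interval. In the factor model of Section 5, $\hat L$ grows like $\sqrt{\pi\log N}$. Intersecting the restrictions over all weights cancels this growth. The resulting interval has oracle width if the logarithm of the spillover budget is $o(\sqrt{\log N})$, and I give the exact additional width when it is of order $\sqrt{\log N}$.

Section 2 fixes notation. Sections 3, 4, and 5 give the three answers. Section 6 evaluates the distribution at the dimensions of LAWA. The appendix contains the proofs.

### 1.1. Related Literature

The envelope, the threshold, the placebo indices, and their linear programming representation are due to Wei (2026). Manski and Pepper (2018) and Rambachan and Roth (2023) also bound post-treatment departures by pre-treatment behavior, with constants supplied by the researcher.

The closest finite-sample methods study one fitted counterfactual built from unaffected donors. Chernozhukov, Wüthrich, and Zhu (2021) permute residuals over time. With one post-treatment period, their test cannot reject at levels below $1/(m+1)$. Cattaneo, Feng, and Titiunik (2021) construct prediction intervals. Spruk (2026) obtains Gaussian finite-sample intervals for weights fitted on an early block of periods, and Liu and Xu (2026) use exchangeability across units. Cao and Dowd (2019) allow spillovers with a known structure. The bound here covers every convex weight, so it can be combined with any true restriction on spillovers.

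Simultaneous inference over a cone of contrasts goes back to Kudô (1963) and Bohrer (1967). Perlman (1969) and Wang and McDermott (1998) allow unknown covariance, but their statistics need a nonsingular sample covariance, which excludes pools with more donors than periods. For a root-mean-square measure of fit, the analogue of Theorem 3.1 is a beta mixture of the kind found in that literature and in Taylor and Worsley (2013).

Theorem 3.1 is an application of the conic kinematic formula, and Theorem 3.2 uses the statistical dimension method of Amelunxen et al. (2014). Kabluchko and Seidel (2020) give exact intrinsic volumes for the cone that appears in my proofs. The calibration combines group randomization (Langsrud, 2005; Hemerik and Goeman, 2018) with maximization over a nuisance quantity (Berger and Boos, 1994). Its permutation version uses the rank argument of conformal prediction (Vovk, Gammerman, and Shafer, 2005). To my knowledge, the resulting envelope, the uniform bound on its excess coverage, and the width theorem are new.

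## 2. Setup and Notation

Unit 1 is treated, and the $N$ donors are indexed by $k=2,\ldots,N+1$. Let $y_{tk}$ be the no-policy change in the outcome of unit $k$. The pre-treatment changes are $t=1,\ldots,m$, with $m\ge2$, and $t=0$ labels the post-treatment change. Put $d=m+1$.

The *gap matrix* $G\in\mathbb R^{d\times N}$ has entries $y_{t1}-y_{tk}$ and rows $a_0^\top,\ldots,a_m^\top$. Its pre-treatment block $A\in\mathbb R^{m\times N}$ is observed. After treatment one observes only
$$
C^{\rm obs}=a_0+\tau\mathbf 1-s,
$$
where $\tau$ is the treatment effect and $s$ is the vector of spillovers. Both may be random and may depend on $G$.

Let $\mathcal W$ be the simplex of donor weights, and let $\operatorname{fit}(w)=\|Aw\|_1/m$. Comparison validity at $L$ is the condition
$$
|a_0^\top w|\le L\operatorname{fit}(w)\qquad\text{for every }w\in\mathcal W. \tag{2.1}
$$
The latent threshold $L^\star\in[0,\infty]$ is the smallest such $L$. Given a set $\Omega$ of admissible pairs $(\tau,s)$, Wei's set of compatible effects is
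$$
\Theta(L)=\bigl\{\tau^c:\ \exists s^c\text{ with }(\tau^c,s^c)\in\Omega\text{ and }|w^\top(C^{\rm obs}-\tau^c\mathbf 1+s^c)|\le L\operatorname{fit}(w)\ \ \forall w\in\mathcal W\bigr\}.
$$
At $L=\infty$ no comparison restriction is imposed. If $(\tau,s)\in\Omega$ and $L\ge L^\star$, then $\tau\in\Theta(L)$. The *placebo index* $L_t^{\rm pl}$ is the threshold computed from $A$ alone, with row $t$ playing the post-treatment role and fit averaged over the other $m-1$ rows.

Probabilities refer to the randomness of $G$. This differs from Wei's inference, which holds the population gaps fixed and accounts for survey sampling error. If outcomes are estimated, my results apply when their assumptions hold for gaps that include the estimation error.

**Notation.** All cones are convex and polyhedral. Write $z=(z_0,z_\bullet)\in\mathbb R\times\mathbb R^m$. For a cone $C\subseteq\mathbb R^d$, define
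$$
\mathsf L^+(C)=\inf\{L\ge0:\ z_0\le L\|z_\bullet\|_1/m\ \ \forall z\in C\},\qquad \mathsf L^-(C)=\mathsf L^+(-C),
$$
and $\mathsf L=\max\{\mathsf L^+,\mathsf L^-\}$. With $M=G\mathbb R_+^N$, homogeneity gives $L^\star=\mathsf L(M)$. The one-sided thresholds are $L^\pm=\mathsf L^\pm(M)$. Each solves a linear program, since $L^+=\inf\{m\|v\|_\infty:a_0\le A^\top v\}$ (Wei, 2026, Lemma 3.1). The standard normal density and distribution function are $\phi$ and $\Phi$.

## 3. The Latent Threshold

The natural benchmark has parallel trends in expectation and a post-treatment period that resembles the earlier ones.

**Assumption 3.1 (Gaussian gaps).** The vectors $a_0,\ldots,a_m$ are i.i.d. $N(0,\Sigma)$. The matrix $\Sigma\ne0$ is otherwise arbitrary and may be singular.

### 3.1. An Equivalent Number of Factors

In an exact factor model, Wei shows that (2.1) holds at $L=m\|\gamma\|_\infty$ whenever the post-treatment factor movement is a combination of earlier movements with coefficients $\gamma$. For $j$ independent Gaussian factors, the best such bound is
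$$
\Lambda_j=\inf\{m\|\gamma\|_\infty:\ F\gamma=f\},
$$
where $F\in\mathbb R^{j\times m}$ and $f\in\mathbb R^j$ have independent standard normal entries. Set $\Lambda_0=0$. For $j>m$, $\Lambda_j=\infty$ almost surely.

Project a standard Gaussian vector onto the *donor cone* $\mathcal K=\Sigma^{1/2}\mathbb R_+^N$. Let $J$ be the dimension of the smallest face containing the projection. If $\Sigma$ is nonsingular, $J$ counts the positive coefficients in a nonnegative least squares fit of noise on the columns of $\Sigma^{1/2}$. Its mean is the statistical dimension
$$
\delta=\mathbb EJ=\mathbb E\sup_{w\in\mathcal W:\,w^\top\Sigma w>0}\frac{(a_0^\top w)_+^2}{w^\top\Sigma w}.
$$

**Theorem 3.1 (Distribution of the threshold).** Under Assumption 3.1, each of $L^+$ and $L^-$ has the distribution of $\Lambda_J$, with $J$ independent of $(\Lambda_j)_j$. Hence, for every $L\ge0$,
$$
\mathbb P(\Lambda_J>L)\le\mathbb P(L^\star>L)\le2\,\mathbb P(\Lambda_J>L).
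$$

*Proof.* See Appendix A.2.

The covariance and the size of the pool thus enter each one-sided law only through $J$.

**Example 3.1 (Exact factor model).** Suppose $y_{tk}=\nu_t+f_t^\top h_k$ with $f_t$ i.i.d. $N(0,I_r)$, and suppose $h_1$ is interior to the convex hull of the donor loadings. Then $\mathcal K$ is a subspace, $J=r$, and $L^\star=L^+=L^-$ has the law of $\Lambda_r$.

**Example 3.2 (Independent gaps).** If $\Sigma$ is diagonal and nonsingular, then $J$ is binomial with parameters $(N,1/2)$, and $\delta=N/2$. This case arises when donors have independent shocks and the treated unit has none of its own.

### 3.2. Size and Breakdown

Let $e(u)=\mathbb E(|\xi|-u)_+$ for a standard normal $\xi$. For $0<\delta<m$, define
$$
\ell_m(\delta)=\Bigl\{\frac{m\,u}{e(u)}\Bigr\}^{1/2},\qquad\text{where }2\Phi(u)-1=\frac\delta m .
$$
Since $e(u)\le\sqrt{2/\pi}$ and $2\Phi(u)-1\le u\sqrt{2/\pi}$, we have $\ell_m(\delta)\ge\sqrt{\pi\delta/2}$. The ratio of the two sides tends to one as $\delta/m\to0$.

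**Theorem 3.2 (Size of the threshold).** Consider any sequence of models satisfying Assumption 3.1.

(i) If $\delta\to\infty$ and $\limsup\delta/m<1$, then $L^\star/\ell_m(\delta)\to1$ in probability.

(ii) $\mathbb P(L^\star=\infty)$ tends to zero if $(m-\delta)/\sqrt m\to\infty$, and to one if $(\delta-m)/\sqrt m\to\infty$.

*Proof.* See Appendix A.3.

The threshold is infinite when some weight fits every pre-treatment change exactly but misses the post-treatment change. Part (ii) locates the pool size at which this happens by chance. Part (i) shows that a fixed $L$ fails well before that point.

## 4. Calibration

The distribution in Theorem 3.1 depends on $\Sigma$, which a short panel with many donors cannot estimate well. The following procedure does not estimate it.

### 4.1. Finite-Sample Validity

**Assumption 4.1 (Invariance over time).** There is a known compact group $\mathcal G$ of invertible $d\times d$ matrices such that $QG$ has the law of $G$ for every $Q\in\mathcal G$.

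Under Assumption 3.1, $\mathcal G$ can be the orthogonal group $O(d)$. If the Gaussian rows share an unknown mean, as with unit-specific linear trends, it can be the subgroup fixing $\mathbf 1$. If $G=\Xi G'$, where $\Xi$ is known and invertible and $G'$ satisfies Assumption 3.1, it can be $\Xi\,O(d)\,\Xi^{-1}$. This last case covers known serial correlation and a longer post-treatment horizon. For exchangeable rows, $\mathcal G$ can be the permutation group.

**Procedure 4.1 (Calibration with two artificial donors).** Fix $\alpha\in(0,1)$.

1. Form the augmented panel and its cone,
$$
\bar G=\begin{pmatrix}0&1&-1\\A&0&0\end{pmatrix},\qquad \bar M=\bar G\,\mathbb R_+^{N+2}=\mathbb R\times A\mathbb R_+^N .
$$
2. Draw $Q$ from the uniform (Haar) distribution on $\mathcal G$, and compute the threshold $\mathsf L(Q\bar M)$ of the panel $Q\bar G$.
3. Let $\hat L$ be the $(1-\alpha)$-quantile of this threshold, conditional on $A$.

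Each draw requires two linear programs. With $B$ draws, use the $\lceil(1-\alpha)(B+1)\rceil$th smallest value, taken to be infinite if that rank exceeds $B$.

**Theorem 4.1 (Finite-sample validity).** Under Assumption 4.1, for every $m$, $N$, and $\alpha$,
$$
\mathbb P(L^\star\le\hat L)\ge1-\alpha .
$$
On this event, $\tau\in\Theta(\hat L)$ for every admissible set $\Omega$ that contains $(\tau,s)$. The same statements hold with $B$ draws.

*Proof.* See Appendix A.4.

Because the event does not involve $\Omega$, one calibration serves any number of spillover restrictions, including restrictions chosen after seeing the data.

For $\mathcal G=O(d)$, a draw is infinite exactly when $Q^{-1}e_0$ or $-Q^{-1}e_0$ lies in $\bar M$, where $e_0=(1,0,\ldots,0)^\top$. Hence $\hat L$ is finite whenever a standard Gaussian vector falls in $A\mathbb R^N_+$ with probability below $\alpha/2$. The artificial donors cannot be omitted. Without them the cone lies in a hyperplane and almost every draw is finite, even in the regime where $L^\star$ is infinite with probability near one.

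### 4.2. Placebo Indices

For the permutation group, the procedure has a closed form. Let $L^{\rm pl}_{(k)}$ be the $k$th smallest placebo index, and set
$$
\underline L_k=\frac{m\,L^{\rm pl}_{(k)}}{m-1+L^{\rm pl}_{(k)}},\qquad\overline L_k=\frac m{m-1}\,L^{\rm pl}_{(k)},
$$
with $\underline L_k=m$ if the index is infinite.

**Proposition 4.1 (Placebo bounds).** Suppose the rows of $G$ are exchangeable. For $1\le k\le m$,
$$
\mathbb P(L^\star<\underline L_k)\le\frac k{m+1}\le\mathbb P(L^\star\le\overline L_k).
$$
For each $c<m/(m-1)$, there is an exchangeable law with $\mathbb P(L^\star\le c\max_tL_t^{\rm pl})\le2/(m+1)$.

*Proof.* See Appendix A.4.

With eight pre-treatment changes, $8/7$ times the largest placebo index has coverage at least $8/9$. The uncorrected maximum can have coverage as low as $2/9$. These statements concern the raw indices of Wei's Definition 3.1. They do not cover the factor-smoothed indices reported in that paper's application.

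### 4.3. Asymptotic Exactness

The augmented cone allows every possible post-treatment row, so one might expect it to be very conservative. The next theorem bounds the loss. From here on, $\hat L$ is the exact conditional quantile for $\mathcal G=O(d)$.

**Theorem 4.2 (Excess coverage).** There is a universal constant $C_0$ such that, under Assumption 3.1 with $\delta<m$,
$$
0\le\mathbb P(L^\star\le\hat L)-(1-\alpha)\le C_0\Bigl\{\delta^{-1/4}+(m-\delta)^{-1/4}+\frac{\sqrt\delta}{m-\delta}\Bigr\}.
$$
Under the conditions of Theorem 3.2(i), with $\alpha$ fixed, $\hat L/L^\star\to1$ in probability.

*Proof.* See Appendix A.4.

The bound involves neither $N$ nor the conditioning of $\Sigma$. It vanishes when $\delta$ and $(m-\delta)/\sqrt m$ diverge. By Theorem 3.2(ii), this reaches the window around $\delta=m$ beyond which no finite envelope is valid. For bounded $\delta$, I prove validity but not exactness. If $\Omega$ fixes $s$ at its true value and leaves $\tau$ free, then $\tau\in\Theta(\hat L)$ if and only if $L^\star\le\hat L$, so the same bound applies to coverage of the effect.

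The proof has two ingredients. On average, the artificial donors add exactly one factor to $J$. One additional factor changes the distribution of $\Lambda_j$ very little, uniformly over its quantiles, when $j$ is far from both $0$ and $m$.

## 5. Width of the Calibrated Set

A larger $L$ relaxes each comparison, but a larger pool supplies more comparisons to intersect. In the following model the net effect can be computed.

**Assumption 5.1 (Factor model with overlap).** The no-policy changes are
$$
y_{tk}=\nu_t+f_t^\top h_k+\varepsilon_{tk}.
$$
The factors $f_t\sim N(0,I_r)$ and errors $\varepsilon_{tk}\sim N(0,\sigma^2)$ are mutually independent, with $r\ge0$ and $\sigma>0$ fixed. Donor loadings are i.i.d. from a fixed distribution and independent of the factors and errors. The fixed vector $h_1$ is interior to the convex hull of that distribution's support.

Assumption 3.1 holds conditional on the loadings. The procedure does not use $r$, $\sigma$, or the loadings. Let $z^*=\Phi^{-1}(1-\alpha/2)$.

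**Theorem 5.1 (Oracle width).** Suppose Assumption 5.1 holds, $N\to\infty$, and $m/(\log N)^2\to\infty$. Let $\Omega=\{(\tau,s):\|s\|_1\le S\}$ for a nonrandom budget $S=S_N$ with
$$
\frac{\log(1+S)}{\sqrt{2\log N}}\to\kappa\in[0,\infty).
$$
Suppose the true spillovers satisfy $\|s\|_1\le S$ if $\kappa=0$, and $\|s\|_1\le S/2$ if $\kappa>0$. Then:

(i) The threshold and the calibrated envelope satisfy
$$
L^\star=\sqrt{\pi\log N}+\sqrt{\pi/2}\,\frac{|\varepsilon_{01}|}{\sigma}+o_p(1),\qquad \hat L=\sqrt{\pi\log N}+\sqrt{\pi/2}\,z^*+o_p(1).
$$

(ii) For every fixed $L$, the set $\Theta(L)$ is empty with probability tending to one.

(iii) With probability tending to one, $\Theta(\hat L)$ is a nonempty interval, and its endpoints are
$$
\tau+\varepsilon_{01}\pm\sigma(z^*+\kappa)+o_p(1).
$$

*Proof.* See Appendix A.5.

An oracle who knows $\nu_0$, $f_0$, $h_1$, and $\sigma$ observes $\tau+\varepsilon_{01}$ and reports the interval with half-width $\sigma z^*$. When $\kappa=0$, the calibrated set converges to that interval. Uniformity over weights, unknown covariance, and unknown spillovers then cost nothing asymptotically.

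The binding weights use the donors with the most extreme post-treatment shocks. Those shocks are about $\sigma\sqrt{2\log N}$ in size, which offsets the growth of the allowance $\hat L\operatorname{fit}(w)$. A budget with $\kappa>0$ is large enough to attribute part of those shocks to spillovers, and each endpoint moves outward by $\sigma\kappa$.

## 6. Illustration: The Dimensions of LAWA

Take $m=8$ and $N=46$. The following calculations evaluate benchmark models at these dimensions. They are not estimates from the LAWA data.

In Example 3.1, a mean absolute gap is at most a root-mean-square gap. Therefore $\Lambda_r^2/m\ge f^\top(FF^\top)^{-1}f$, which is a ratio of independent $\chi^2_r$ and $\chi^2_{m+1-r}$ variables. It follows that
$$
\mathbb P(L^\star\le L)\le\mathbb P\Bigl\{\operatorname{Beta}\Bigl(\frac r2,\frac{m+1-r}2\Bigr)\le\frac{L^2}{m+L^2}\Bigr\}.
$$

**Table 1.** Upper bounds on the probability of comparison validity in Example 3.1 with $m=8$, rounded upward

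| Factors | $L=1$ | $L=2$ | $L=3$ |
|---|---|---|---|
| 1 | 0.66 | 0.92 | 0.99 |
| 2 | 0.34 | 0.76 | 0.93 |
| 3 | 0.15 | 0.55 | 0.82 |

With three factors and no idiosyncratic noise, $L=2$ is valid at most 55 percent of the time. Wei's target is the 2008–2009 average minus the 2006 level. With i.i.d. annual changes its standard deviation is $1.5$ times that of one change, so $L=3$ in the application corresponds to the column $L=2$.

Idiosyncratic noise can matter much more. In Example 3.2,
$$
\mathbb P(L^\star<\infty)\le\mathbb P(J\le8)<5\times10^{-6}.
$$
This reflects the classical observation of Wendel (1962) that the convex hull of many independent symmetric points usually contains the origin.

## 7. Conclusion

Requiring validity for every donor weight imposes a multiplicity cost on the envelope. With i.i.d. centered Gaussian gaps, the statistical dimension of the donor cone determines that cost to first order when it is large. Two artificial donors give a finite-sample calibration without knowledge of the covariance, and corrected placebo indices give one under exchangeability. In the factor model of Section 5, with a moderate spillover budget, the cost disappears from the final interval.

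These guarantees average over both pre-treatment and post-treatment shocks, and they require invariance over time. If the no-policy process changes at the treatment date, $L$ again becomes a sensitivity parameter.

## References

Amelunxen, D., and M. Lotz (2017). Intrinsic volumes of polyhedral cones: A combinatorial perspective. *Discrete & Computational Geometry* 58.

Amelunxen, D., M. Lotz, M. McCoy, and J. Tropp (2014). Living on the edge: Phase transitions in convex programs with random data. *Information and Inference* 3.

Berger, R., and D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* 89.

Bobkov, S., and G. Chistyakov (2015). On concentration functions of random variables. *Journal of Theoretical Probability* 28.

Bohrer, R. (1967). On sharpening Scheffé bounds. *Journal of the Royal Statistical Society B* 29.

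Cao, J., and C. Dowd (2019). Estimation and inference for synthetic control methods with spillover effects. arXiv:1902.07343.

Cattaneo, M., Y. Feng, and R. Titiunik (2021). Prediction intervals for synthetic control methods. *Journal of the American Statistical Association* 116.

Chernozhukov, V., K. Wüthrich, and Y. Zhu (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. *Journal of the American Statistical Association* 116.

Götze, F., Z. Kabluchko, and D. Zaporozhets (2020). Grassmann angles and absorption probabilities of Gaussian convex hulls. arXiv:1911.04184.

Hemerik, J., and J. Goeman (2018). Exact testing with random permutations. *TEST* 27.

Kabluchko, Z., and H. Seidel (2020). Convex cones spanned by regular polytopes. arXiv:2006.09492.

Kudô, A. (1963). A multivariate analogue of the one-sided test. *Biometrika* 50.

Langsrud, Ø. (2005). Rotation tests. *Statistics and Computing* 15.

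Ledoux, M., and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Liu, Z., and Y. Xu (2026). Unit-level conformal inference for panel counterfactuals. arXiv:2611.19209.

Manski, C., and J. Pepper (2018). How do right-to-carry laws affect crime rates? Coping with ambiguity using bounded-variation assumptions. *Review of Economics and Statistics* 100.

McCoy, M., and J. Tropp (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete & Computational Geometry* 51.

Perlman, M. (1969). One-sided testing problems in multivariate analysis. *Annals of Mathematical Statistics* 40.

Rambachan, A., and J. Roth (2023). A more credible approach to parallel trends. *Review of Economic Studies* 90.

Schneider, R., and W. Weil (2008). *Stochastic and Integral Geometry*. Springer.

Spruk, R. (2026). Honest inference for synthetic controls with imperfect fit: Time-split validity and the choice of anchor. arXiv:2610.32383.

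Taylor, J., and K. Worsley (2013). Detecting sparse cone alternatives for Gaussian random fields, with an application to fMRI. *Statistica Sinica* 23.

Vovk, V., A. Gammerman, and G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.

Wang, Y., and M. McDermott (1998). Conditional likelihood ratio test for a nonnegative normal mean vector. *Journal of the American Statistical Association* 93.

Wei, S. (2026). Learning about treatment effects in panels under unknown interference. arXiv:2608.13466.

Wendel, J. (1962). A problem in geometric probability. *Mathematica Scandinavica* 11.

## Appendix A. Technical Proofs

### A.1. Facts about Cones

Let $C\subseteq\mathbb R^n$ be a cone and $g$ a standard Gaussian vector. Let $V_C$ be the dimension of the smallest face containing the projection $\Pi_Cg$. The intrinsic volumes are $v_j(C)=\mathbb P(V_C=j)$, and their tail sums are $\bar v_j(C)=\mathbb P(V_C\ge j)$. In particular, $J=V_{\mathcal K}$ and $\bar v_j(\mathbb R\times C)=\bar v_{j-1}(C)$.

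I use two published facts. First, $\|\Pi_Cg\|^2$ is distributed as a chi-square variable with $V_C$ degrees of freedom (McCoy and Tropp, 2014). Second, if the cone $D\subseteq\mathbb R^n$ is not a subspace and $Q$ is uniform on $O(n)$, then
$$
\mathbb P(QC\cap D\ne\{0\})=\sum_{j=0}^nv_j(C)\,\eta_j(D),\qquad\eta_j(D)=2\sum_{i\ge0}v_{n-j+1+2i}(D). \tag{A.1}
$$
This is the kinematic formula (Schneider and Weil, 2008, Section 6.5; Amelunxen and Lotz, 2017, Section 5). Taking $C$ to be a subspace shows that $\eta_j(D)$ is the probability that a uniform $j$-dimensional subspace meets $D$ nontrivially.

The next lemma collects known consequences; compare Götze, Kabluchko, and Zaporozhets (2020, Theorem 3.5) and McCoy and Tropp (2014). I include a proof that also covers subspaces.

**Lemma A.1.** Let $C\subseteq\mathbb R^n$ be a cone.

(i) $\bar v_j(C)$ is nondecreasing under inclusion of cones.

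(ii) If $Z$ is a $p\times n$ standard Gaussian matrix and $j\le p$, then $\mathbb E\,\bar v_j(ZC)=\bar v_j(C)$.

(iii) $\operatorname{Var}V_C\le2\,\mathbb EV_C$.

*Proof.* The case $j=0$ is trivial. For $1\le j\le n$, let $H=\{z:z_1\ge0,\ z_2=\cdots=z_j=0\}$. Its only nonzero intrinsic volumes are $v_{n-j}(H)=v_{n-j+1}(H)=1/2$, so $\eta_i(H)=\mathbf 1\{i\ge j\}$. By (A.1), $\bar v_j(C)=\mathbb P(QC\cap H\ne\{0\})$. Equivalently, for independent standard Gaussian vectors $g_i$,
$$
\bar v_j(C)=\mathbb P\{\exists z\in C:\ \langle g_1,z\rangle>0,\ \langle g_2,z\rangle=\cdots=\langle g_j,z\rangle=0\}. \tag{A.2}
$$
The inequality can be made strict because, almost surely, $g_1$ is orthogonal to none of the finitely many nonzero generators of $C\cap\{g_2,\ldots,g_j\}^\perp$. For $j>n$, both sides of (A.2) vanish. This proves (i).

For (ii), apply (A.2) to $ZC$ and condition on the $g_i\in\mathbb R^p$. Applying Gram–Schmidt in the order $g_j,\ldots,g_1$ leaves the event unchanged. For orthonormal $g_i$, the vectors $Z^\top g_i$ are independent standard Gaussian vectors, so the conditional probability is $\bar v_j(C)$.

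For (iii), the chi-square representation gives $\operatorname{Var}\|\Pi_Cg\|^2=\operatorname{Var}V_C+2\,\mathbb EV_C$. The gradient of $\|\Pi_Cg\|^2$ is $2\Pi_Cg$, so the Gaussian Poincaré inequality bounds this variance by $4\,\mathbb EV_C$. ∎

### A.2. Distribution of the Threshold

*Proof of Theorem 3.1.* For $0<\ell<\infty$, define
$$
D_\ell=\{z\in\mathbb R^d:\ z_0\ge(\ell/m)\|z_\bullet\|_1\}.
$$
By compactness of the unit sphere, $\mathsf L^+(C)\ge\ell$ if and only if $C\cap D_\ell\ne\{0\}$.

For $j\le d$, the set $\{(f^\top x,F^\top x):x\in\mathbb R^j\}$ is a uniform $j$-dimensional subspace. By duality of the $\ell_1$ and sup norms, its threshold $\mathsf L^+$ is $\Lambda_j$. Therefore
$$
p_j(\ell):=\mathbb P(\Lambda_j\ge\ell)=\eta_j(D_\ell).
$$
These probabilities are nondecreasing in $j$, with $p_0=0$ and $p_d=1$. For $1\le j\le m$, the variable $\Lambda_j$ is a norm of $f$ conditional on $F$, so it has no atoms. Each $p_j$ is thus continuous in $\ell$.

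Apply (A.1) and sum by parts. For every fixed cone $C\subseteq\mathbb R^d$, the variable $\mathsf L^+(QC)$ has no atom in $(0,\infty)$, and
$$
\mathbb P\{\mathsf L^+(QC)>\ell\}=\sum_{j=1}^d\bar v_j(C)\{p_j(\ell)-p_{j-1}(\ell)\}. \tag{A.3}
$$
Under Assumption 3.1, $M$ has the law of $Z\mathcal K$ for a $d\times N$ standard Gaussian matrix $Z$. Its law is rotation invariant, and Lemma A.1(ii) gives $\mathbb E\,\bar v_j(M)=\mathbb P(J\ge j)$ for $j\le d$. Taking expectations in (A.3) with $C=M$ gives $\mathbb P(L^+>\ell)=\mathbb P(\Lambda_J>\ell)$. The result for $L^-$ follows because $-G$ has the law of $G$. ∎

### A.3. Geometry of the Envelope

Fix $\ell$, put $\lambda=\ell/m$, and let $g=(g_0,\ldots,g_m)$ be standard Gaussian. For $u\ge0$, define
$$
X(u)=\sum_{t=1}^m(|g_t|-u)_+,\qquad n(u)=\#\{t\ge1:|g_t|>u\},\qquad\psi(u)=\lambda X(u)-\frac u\lambda .
$$
The function $\psi$ is continuous and strictly decreasing, with slope $-\{\lambda n(u)+1/\lambda\}$ almost everywhere.

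If $g_0>\psi(0)$, then $g$ is interior to $D_\ell$ and $V_{D_\ell}=d$. If $g_0<\psi(0)$, let $U>0$ solve $\psi(U)=g_0$. The projection of $g$ onto $D_\ell$ then has coordinates
$$
g_0+U/\lambda\qquad\text{and}\qquad\operatorname{sgn}(g_t)(|g_t|-U)_+,\quad t=1,\ldots,m.
$$
Indeed, this point lies in $D_\ell$, and the residual is orthogonal to it and lies in the polar cone. In this case
$$
V_{D_\ell}=n(U). \tag{A.4}
$$

**Lemma A.2 (Uniform anti-concentration).** For every $\ell\in(0,\infty)$ and $1\le k\le m-1$,
$$
v_k(D_\ell)\le\sqrt{\frac{12}k}+\sqrt{\frac m{2\pi k(m-k)}}\le\frac4{\sqrt k}+\frac1{\sqrt{m-k}} .
$$

*Proof.* Let $\rho(u)=2\{1-\Phi(u)\}$ and $b(x)=\binom mkx^k(1-x)^{m-k}$, so that $\mathbb P\{n(u)=k\}=b(\rho(u))$. Conditional on $n(u)=k$, the variable $X(u)$ is a sum $X_k(u)$ of $k$ independent excesses, each with density $2\phi(u+x)/\rho(u)$ on $x>0$. Changing variables from $g_0$ to $U$ in (A.4) gives
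$$
v_k(D_\ell)=\Bigl(\lambda k+\frac1\lambda\Bigr)\int_0^\infty b(\rho(u))\,I(u)\,du,\qquad I(u)=\mathbb E\,\phi\Bigl(\lambda X_k(u)-\frac u\lambda\Bigr).
$$
I bound the two terms separately.

*The term with coefficient $\lambda k$.* A log-concave variable $Y$ with density $f_Y$ satisfies $1/12\le\|f_Y\|_\infty^2\operatorname{Var}Y\le1$ (Bobkov and Chistyakov, 2015). Each excess is log-concave with maximal density $|\rho'(u)|/\rho(u)$, and their sum is also log-concave. The density of $X_k(u)$ is therefore at most $\sqrt{12/k}\,|\rho'(u)|/\rho(u)$. Since $I(u)$ is at most the maximal density of $\lambda X_k(u)$,
$$
\lambda k\int_0^\infty b(\rho(u))I(u)\,du\le\sqrt{12k}\int_0^1\frac{b(x)}x\,dx=\sqrt{\frac{12}k}.
$$

*The term with coefficient $1/\lambda$.* Represent the $i$th excess as $\rho^{-1}(\xi_i\rho(u))-u$, using independent uniform variables $\xi_i$ that do not depend on $u$. This expression is nonincreasing in $u$, because the Gaussian hazard rate is increasing. Hence $u\mapsto u/\lambda-\lambda X_k(u)$ has derivative at least $1/\lambda$, and a change of variables gives $\lambda^{-1}\int_0^\infty I(u)\,du\le1$. Finally, Stirling's bounds give $\max_xb(x)\le\{m/(2\pi k(m-k))\}^{1/2}$.

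The second inequality of the lemma follows from $m/\{k(m-k)\}=1/k+1/(m-k)$. ∎

*Proof of Theorem 3.2.* Theorem 3.1 places $\mathbb P(L^\star=\infty)$ between $\mathbb P(J>m)$ and $2\,\mathbb P(J>m)$. Part (ii) follows from Chebyshev's inequality and $\operatorname{Var}J\le2\delta$.

For part (i), let $W_\ell=d-V_{D_\ell}$ be independent of $J$. The formula for $\eta_j$ gives $p_j+p_{j-1}=2\,\mathbb P(W_\ell<j)$ for $1\le j\le d$. Since $p_j$ is monotone in $j$,
$$
\mathbb P(W_\ell<J)\le\mathbb P(\Lambda_J\ge\ell)\le\mathbb P(W_\ell\le J). \tag{A.5}
$$

Suppose $\ell\to\infty$ with $\ell^2/m$ bounded. Let $u_\ell$ solve $u=(\ell^2/m)e(u)$. Then $u_\ell$ is bounded and has the same order as $\ell^2/m$. For fixed $c>0$, Chebyshev's inequality for $X(cu_\ell)/m$ and the identity $\lambda g_0=(\ell^2/m)g_0/\ell$ give
$$
\lambda\{\psi(cu_\ell)-g_0\}=\frac{\ell^2}m\{e(cu_\ell)-c\,e(u_\ell)+o_p(1)\}.
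$$
The function $e$ is decreasing and $e(u_\ell)$ is bounded away from zero. With probability tending to one, the display is therefore positive for $c<1$ and negative for $c>1$. Thus $U/u_\ell\to1$ in probability.

By (A.4), $W_\ell=1+\#\{t\ge1:|g_t|\le U\}$. Bracketing this count between the binomial counts at $(1\pm\epsilon)u_\ell$ gives
$$
W_\ell/\bar w(\ell)\to1\ \text{ in probability},\qquad\bar w(\ell)=m\{2\Phi(u_\ell)-1\}.
$$
Here $\bar w(\ell)$ has order $\ell^2$, so the binomial means diverge.

Under the conditions of part (i), $\ell_m=\ell_m(\delta)$ diverges, $\ell_m^2/m$ is bounded, and $\bar w(\ell_m)=\delta$. For bounded $u$, the elasticities of $2\Phi(u)-1$ and $u/e(u)$ are bounded away from zero and infinity. Hence
$$
\liminf\frac{\bar w(c\ell_m)}\delta>1\ \text{ for }c>1,\qquad\limsup\frac{\bar w(c\ell_m)}\delta<1\ \text{ for }c<1.
$$
Because $J/\delta\to1$ in probability, (A.5) implies $\Lambda_J/\ell_m\to1$ in probability. Theorem 3.1 transfers this limit to $L^+$ and $L^-$, and hence to their maximum. ∎

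### A.4. Calibration

For a cone $C$ and uniform $Q\in\mathcal G$, define
$$
\Psi_C(\ell)=\mathbb P_Q\{\mathsf L(QC)>\ell\},\qquad q_a(C)=\inf\{\ell\in[0,\infty]:\Psi_C(\ell)\le a\}.
$$
Thus $\hat L=q_\alpha(\bar M)$. The quantile $q_a$ is nondecreasing under inclusion, and $q_a(QC)=q_a(C)$ for $Q\in\mathcal G$. Since $QM$ has the law of $M$,
$$
\mathbb P\{L^\star\le q_a(M)\}=\mathbb E\,\mathbb P_Q\{\mathsf L(QM)\le q_a(M)\}. \tag{A.6}
$$

*Proof of Theorem 4.1.* The right side of (A.6) is at least $1-a$. Because $M\subseteq\bar M$, we have $q_\alpha(M)\le\hat L$, which gives the coverage bound. If $L^\star\le\hat L$, the true pair $(\tau,s)$ satisfies every comparison restriction defining $\Theta(\hat L)$.

With $B$ draws, the variables $\mathsf L(M),\mathsf L(Q_1M),\ldots,\mathsf L(Q_BM)$ are exchangeable. To see this, replace $M$ by $Q_0M$ for an independent uniform $Q_0$, and note that $Q_0,Q_1Q_0,\ldots,Q_BQ_0$ are i.i.d. uniform. The usual rank bound applies, and replacing $Q_bM$ by $Q_b\bar M$ can only raise the order statistic. ∎

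*Proof of Proposition 4.1.* A permutation that moves row $t\ge1$ to position zero gives
$$
\mathsf L(Q\bar M)=\frac m{m-1}L_t^{\rm pl},
$$
since the ratio is largest when the free coordinate is zero. A permutation that fixes position zero gives infinity. Thus $\hat L=\overline L_k$ at level $1-\alpha=k/(m+1)$, and Theorem 4.1 gives the upper bound.

For the lower bound, define
$$
\sigma_t=\sup_{z\in M}\frac{|z_t|}{\|z\|_1}\quad(0\le t\le m),\qquad\sigma_t^{\rm pl}=\sup_{z\in M}\frac{|z_t|}{\|z_\bullet\|_1}\quad(1\le t\le m),
$$
with $0/0=0$. Then $\sigma_0/(1-\sigma_0)=L^\star/m$ and $\sigma_t^{\rm pl}=L_t^{\rm pl}/(m-1+L_t^{\rm pl})$. Every $z\in M$ satisfies $\|z_\bullet\|_1\ge(1-\sigma_0)\|z\|_1$, so $\sigma_t\ge(1-\sigma_0)\sigma_t^{\rm pl}$.

The scores $\sigma_0,\ldots,\sigma_m$ are exchangeable. With probability at least $1-k/(m+1)$, the score $\sigma_0$ is therefore no smaller than the $k$th smallest of the others. On that event $\sigma_0\ge(1-\sigma_0)\sigma_{(k)}^{\rm pl}$, which implies $L^\star\ge\underline L_k$.

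For sharpness, take $m-1$ donors with gap columns $e_0+e_1+2e_i$, $i=2,\ldots,m$, where the $e_t$ are the coordinate vectors of $\mathbb R^d$. Permute the rows uniformly. With probability $(m-1)/(m+1)$, one of the rows $i\ge2$ lands in position zero. In that case
$$
L^\star=m\max_{w\in\mathcal W}\frac{2w_i}{2+2(1-w_i)}=m .
$$
The placebo index of another row $j\ge2$ is $(m-1)\max_w2w_j/\{2+2(1-w_i-w_j)\}=m-1$. The index of each of the two remaining rows is $(m-1)\max_w1/\{1+2(1-w_i)\}=m-1$. Hence $L^\star>c\max_tL_t^{\rm pl}$. ∎

*Proof of Theorem 4.2.* Let
$$
R=\sup_{0<\ell<\infty}\{\Psi_{\bar M}(\ell)-\Psi_M(\ell)\}\ge0 .
$$

*Step 1: reduction to $\mathbb ER$.* Almost surely $M\ne\{0\}$, so $\Psi_M(0)=1$. By Appendix A.2, $\Psi_M$ is continuous on $[0,\infty)$. Write $\Psi_M^\infty=\mathbb P_Q\{\mathsf L(QM)=\infty\}$. If $\Psi_M^\infty<a$, the inner probability in (A.6) equals $1-a$. Otherwise it is at most $1\le1-a+\Psi_M^\infty$. Therefore
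$$
\mathbb P\{L^\star\le q_a(M)\}\le1-a+\mathbb P(L^\star=\infty).
$$
For $0<\epsilon<\alpha$, the event $R\le\epsilon$ implies $\hat L\le q_{\alpha-\epsilon}(M)$. Markov's inequality gives
$$
\mathbb P(L^\star\le\hat L)\le1-\alpha+\epsilon+\frac{\mathbb ER}\epsilon+\mathbb P(L^\star=\infty).
$$
This bound is trivial for $\epsilon\ge\alpha$, so it can be optimized over all $\epsilon>0$:
$$
\mathbb P(L^\star\le\hat L)\le1-\alpha+2\sqrt{\mathbb ER}+\mathbb P(L^\star=\infty). \tag{A.7}
$$

*Step 2: the artificial donors add one factor.* If $\mathsf L(Q\bar M)>\ell\ge\mathsf L(QM)$, the same two inequalities hold for one of the one-sided thresholds. Put $\omega_i=\sup_\ell\{p_{i+1}(\ell)-p_i(\ell)\}$. By (A.3) and Lemma A.1(i),
$$
R\le2\sum_{j=1}^d\{\bar v_j(\bar M)-\bar v_j(M)\}\,\omega_{j-1}.
$$
Since $\bar M=\mathbb R\times A\mathbb R_+^N$, Lemma A.1(ii) gives, for $1\le j\le d$,
$$
\mathbb E\,\bar v_j(\bar M)=\mathbb P(J\ge j-1),\qquad\mathbb E\,\bar v_j(M)=\mathbb P(J\ge j). \tag{A.8}
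$$
Consequently $\mathbb ER\le2\sum_{i=0}^m\mathbb P(J=i)\,\omega_i$.

*Step 3: one factor has little effect.* For $1\le i\le m-1$, the formula for $\eta_j$ and Lemma A.2 give
$$
\omega_i\le\sup_\ell\{p_{i+2}(\ell)-p_i(\ell)\}=2\sup_\ell v_{m-i}(D_\ell)\le\frac8{\sqrt{m-i}}+\frac2{\sqrt i}.
$$
For all $i$, $\omega_i\le1$. The event $\delta/2\le J\le(m+\delta)/2$ implies $1\le J\le m-1$. By Chebyshev's inequality, its complement has probability at most $8/\delta+8\delta/(m-\delta)^2$. Also $\delta\ge1/2$, because $\mathcal K$ contains a ray. Hence, for a universal constant $C_1$,
$$
\mathbb ER\le C_1\Bigl\{\delta^{-1/2}+(m-\delta)^{-1/2}+\frac\delta{(m-\delta)^2}\Bigr\}.
$$
Finally,
$$
\mathbb P(L^\star=\infty)\le\min\Bigl\{1,\frac{4\delta}{(m-\delta)^2}\Bigr\}\le\frac{2\sqrt\delta}{m-\delta}.
$$
Substituting both bounds into (A.7) proves the coverage statement.

*Step 4: consistency.* By (A.3) and (A.8), $\mathbb E\Psi_{\bar M}(\ell)\le2\,\mathbb P(\Lambda_{J+1}>\ell)$. The proof of Theorem 3.2(i) applies unchanged to $J+1$, so this bound tends to zero at $\ell=c\,\ell_m(\delta)$ for every $c>1$. For $c<1$, at the corresponding $\ell$,
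$$
\mathbb E\{1-\Psi_{\bar M}(\ell)\}\le\mathbb P(L^\star\le\ell)\to0 .
$$
Markov's inequality gives $\hat L/\ell_m(\delta)\to1$ in probability, and Theorem 3.2(i) completes the proof. ∎

### A.5. Width

*Proof of Theorem 5.1.* Rescale so that $\sigma=1$; this does not change $\kappa$. Write
$$
\beta=\sqrt{2\log N},\qquad c_0=\sqrt{2/\pi},\qquad\tilde h(w)=h_1-\sum_kw_kh_k,\qquad\varsigma(w)^2=1+\|w\|^2+\|\tilde h(w)\|^2 .
$$
Let $\varepsilon^D=(\varepsilon_{0k})_{k\ge2}$ collect the donors' post-treatment errors. With probability tending to one, $\|\varepsilon^D\|_\infty\le\beta$.

*Step 1: fit is uniformly close to its mean.* Let $\mathcal X$ be a set of unit vectors and let the $g_t$ be independent standard Gaussian vectors. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$
\mathbb E\sup_{x\in\mathcal X}\Bigl|\frac1m\sum_{t=1}^m|\langle g_t,x\rangle|-c_0\Bigr|\le\frac4{\sqrt m}\,\mathbb E\sup_{x\in\mathcal X}|\langle g_1,x\rangle|.
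$$
Apply this conditional on the loadings, with $x=(\tilde h(w),1,-w)/\varsigma(w)$. The supremum on the right is at most $\|f_1\|+|\varepsilon_{11}|+\max_{k\ge2}|\varepsilon_{1k}|$, whose mean is $O(\beta)$. Since $\beta^2/\sqrt m\to0$,
$$
\operatorname{fit}(w)=c_0\,\varsigma(w)\{1+o_p(1/\beta)\}\qquad\text{uniformly over }\mathcal W. \tag{A.9}
$$

*Step 2: the largest standardized gap.* For $x\in\mathbb R$ and $\zeta\in\mathbb R^N$, define
$$
\Gamma(x,\zeta)=\sup_{w\in\mathcal W}\frac{|x+f_0^\top\tilde h(w)-w^\top(\varepsilon^D+\zeta)|}{\varsigma(w)}.
$$
The Cauchy–Schwarz inequality gives
$$
\Gamma(x,\zeta)\le\bigl\{(|x|+\|\varepsilon^D+\zeta\|_\infty)^2+\|f_0\|^2\bigr\}^{1/2}. \tag{A.10}
$$
I claim that, uniformly over $x\in\mathbb R$ and $\|\zeta\|_1\le2S$,
$$
\Gamma(x,\zeta)\ge\{1-o_p(1/\beta)\}\{|x|+\beta-\kappa-o_p(1)\}. \tag{A.11}
$$

Consider the vectors $\mathbb E[\chi(h)h]$, where $h$ is a donor loading and $\chi\ge0$ is bounded and compactly supported with $\mathbb E\chi(h)=1$. They form a convex set whose closure contains the support of $h$. By the overlap condition, $h_1=\mathbb E[\chi(h)h]$ for one such $\chi$. If $r=0$, take $\chi=1$.

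Let $n=\lceil(1+S)\log N\rceil$, so that $(\log n)/\beta\to\kappa$. For fixed $c>\kappa$, the number of donors with $\varepsilon_{0k}>\beta-c$ is binomial with mean $\exp\{c\beta+o(\beta)\}$, which is much larger than $n$. The $n$ largest donor errors therefore all exceed $\beta-\kappa-o_p(1)$.

Give those $n$ donors weights proportional to $\chi(h_k)$. Their loadings remain i.i.d., because they were selected using the errors alone. Hence
$$
\|w\|_\infty=O_p(1/n),\qquad\tilde h(w)=O_p(n^{-1/2}),\qquad\varsigma(w)=1+O_p(1/n)=1+o_p(1/\beta).
$$
Moreover, $|w^\top\zeta|\le2S\|w\|_\infty=o_p(1)$. This weight proves (A.11) for $x\le0$. The $n$ smallest errors prove it for $x\ge0$.

*Step 3: the threshold and the envelope.* By (A.9), $c_0L^\star=\Gamma(\varepsilon_{01},0)\{1+o_p(1/\beta)\}$. Apply (A.10) with $\zeta=0$, and apply (A.11) with $S=0$ and $\kappa=0$. This gives
$$
c_0L^\star=\beta+|\varepsilon_{01}|+o_p(1).
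$$

Now let $Q$ be uniform on $O(d)$ and independent of the data. Since $\bar M=M+\mathbb Re_0$, we have $Q\bar M=QM+\mathbb R\,Qe_0$. The rotated factors and errors have their original law and are independent of $Q$. The line $\mathbb R\,Qe_0$ can thus be written as $\mathbb R\xi$, where $\xi$ is a standard Gaussian vector independent of them.

Unconditionally, then, $Q\bar M$ comes from the same model with one additional Gaussian factor whose coefficient is unrestricted. In Step 1, this adds $\mathbb E|\xi_1|$ to the Gaussian supremum. In (A.10), it adds $\xi_0^2$ under the square root. The lower bound (A.11) is obtained by setting the new coefficient to zero. Consequently,
$$
c_0\,\mathsf L(Q\bar M)=\beta+|(Q\varepsilon_{\cdot1})_0|+o_p(1),
$$
where $\varepsilon_{\cdot1}\in\mathbb R^d$ is the treated unit's error path.

Condition on all factors, errors, and loadings. By Markov's inequality, the remainder is still negligible, in probability. The variable $(Q\varepsilon_{\cdot1})_0$ is $\|\varepsilon_{\cdot1}\|$ times one coordinate of a uniform unit vector, and $\|\varepsilon_{\cdot1}\|^2/d\to1$ in probability. Its conditional law therefore converges to $N(0,1)$ in probability. Taking conditional quantiles gives
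$$
c_0\hat L=\beta+z^*+o_p(1),
$$
which completes part (i).

*Step 4: the compatible effects.* For a candidate $(\tau^c,s^c)$, put $x=\varepsilon_{01}+\tau-\tau^c$ and $\zeta=s-s^c$. Then
$$
w^\top(C^{\rm obs}-\tau^c\mathbf 1+s^c)=x+f_0^\top\tilde h(w)-w^\top(\varepsilon^D+\zeta),
$$
and admissibility implies $\|\zeta\|_1\le2S$.

At a fixed $L$, compatibility and (A.9) require $\Gamma(x,\zeta)\le c_0L+o_p(1)$. With probability tending to one, (A.11) rules this out for all candidates. This proves part (ii).

At $\hat L$, the allowance is
$$
\hat L\operatorname{fit}(w)=\{\beta+z^*+o_p(1)\}\,\varsigma(w)
$$
uniformly in $w$. By (A.11), every compatible candidate satisfies $|x|\le z^*+\kappa+o_p(1)$.

For the reverse inclusion, if $\kappa=0$, take $c=0$ and $\zeta=0$. If $\kappa>0$, fix $c\in(0,\kappa)$ and choose $\zeta$ so that $\varepsilon^D+\zeta$ is the coordinatewise truncation of $\varepsilon^D$ to $[-\beta+c,\beta-c]$. For large $N$,
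$$
\mathbb E\|\zeta\|_1\le2N\phi(\beta-c)\le e^{c\beta}=o(S).
$$
In both cases, with probability tending to one, $s^c=s-\zeta$ is admissible and $\|\varepsilon^D+\zeta\|_\infty\le\beta-c$. By (A.10), for each small fixed $\epsilon>0$, all candidates with $|x|\le z^*+c-\epsilon$ are then compatible with probability tending to one. Let $c\uparrow\kappa$ and $\epsilon\downarrow0$. The set $\Theta(\hat L)$ is a projection of a convex set and hence an interval, so part (iii) follows. ∎
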